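# THE GAP BETWEEN SEMI-GRAPHOID AND PROBABILISTIC COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Models of conditional independence among finite-valued random variables are considered. It is shown that a model of probabilistic complexity $k$ has semi-graphoid complexity at most $12^{2^k}$, whatever the number of variables. For every $k\ge 4$, a model is constructed whose probabilistic complexity is at most $k$ and whose semi-graphoid complexity is at least $2^{2^{k-4}}$. The same two bounds relate positive probabilistic complexity to graphoid complexity. The upper bounds come from a structure theorem: each dominant triplet of the probabilistic closure of $k$ statements has its conditioning set and its support described by decision trees of depth at most $k$.

*AMS classification:* 68T30, 62H05.

*Keywords:* conditional independence, complexity of a model, probabilistic closure, dominant triplet, decision tree.

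## 1 INTRODUCTION

Studený [13] defined the complexity of a conditional independence model as the least number of statements that generate it. The number depends on the reasoning allowed. If every probabilistically valid inference may be used, one obtains the probabilistic complexity $\mathrm{com}_{pro}$, which counts the tests needed to verify the model. If only the semi-graphoid rules may be used, one obtains $\mathrm{com}_{sem}\ge \mathrm{com}_{pro}$. For positive distributions and the graphoid rules there is a parallel pair, $\mathrm{com}_{gra}\ge\mathrm{com}_{pos}$.

We ask whether these inequalities have a converse. *If $k$ tests suffice to verify a model, how many are needed by someone who knows only the semi-graphoid rules? Is that number bounded in terms of $k$ alone?* There is reason for doubt, since probabilistic implication has no finite axiomatization [11] and is even undecidable [6, 7]. Nevertheless, a bound exists. We show that the best bound is $2^{\Theta(2^k)}$ for each of the two pairs.

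The closest earlier result is Studený's theorem on two antecedents [12]. The probabilistic closure of two statements equals their semi-graphoid closure and has, up to symmetry, at most 19 dominant triplets. This answers the question for $k\le 2$. The semi-graphoid rules are also complete within the classes of marginal statements [3] and of saturated statements [5]. Models whose probabilistic complexity is exponential in the number of variables were found in [4], and short representations of closures under fixed systems of rules were studied in [1, 2, 14]. We know of no earlier bound in terms of $k$ alone for the probabilistic closure of $k\ge3$ arbitrary statements. Such a bound cannot be read off from derivations, so we work directly with distributions.

The second section fixes notation and gives two auxiliary lemmas. The third section describes the dominant triplets of a probabilistic closure (Theorem 1) and derives the upper bounds (Theorem 2). The fourth section contains the matching examples (Theorem 3) and shows that graphoid and probabilistic complexity can each be doubly exponential in the other (Theorem 4). In the Conclusions we note that a conjecture of [13] on decomposable models fails.

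## 2 BASIC CONCEPTS

### 2.1 Closures and complexities

The terminology is that of [13]. Throughout, $N$ is a finite set of variables. Juxtaposition denotes union, a variable is identified with its singleton, and $\subset$ allows equality.

**DEFINITION 1** A *triplet* $\langle A,B|C\rangle$ consists of pairwise disjoint subsets of $N$ with $A,B\neq\emptyset$. Its *support* is $ABC$. It *dominates* $\langle X,Y|Z\rangle$ if $X\subset A$, $Y\subset B$ and $C\subset Z\subset ABC$. The maximal members of a set of triplets in this ordering are called *dominant*. A *semi-graphoid* is a set of triplets closed under the first four of the following rules, and a *graphoid* is one closed under all five.

1. Symmetry: $\langle A,B|C\rangle\to\langle B,A|C\rangle$.
2. Decomposition: $\langle A,BC|D\rangle\to\langle A,C|D\rangle$.
3. Weak union: $\langle A,BC|D\rangle\to\langle A,B|CD\rangle$.
4. Contraction: $\langle A,B|CD\rangle,\ \langle A,C|D\rangle\to\langle A,BC|D\rangle$.
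5. Intersection: $\langle A,B|CD\rangle,\ \langle A,C|BD\rangle\to\langle A,BC|D\rangle$.

By a *vector* we mean a random vector $\xi=(\xi_x)_{x\in N}$ with finite state spaces. It is *positive* if every point of the product of the state spaces has positive probability. One-point state spaces are allowed, so a positive vector may have constant components. A vector *satisfies* $\langle A,B|C\rangle$ if $\xi_A\perp\!\!\!\perp\xi_B\,|\,\xi_C$. The set of all triplets satisfied by a (positive) vector is a *(positive) probabilistic model*. Such a model is a semi-graphoid, and in the positive case a graphoid [8].

The *product* of two vectors is formed by taking them independent and pairing their components. It satisfies exactly the triplets satisfied by both, and it is positive if both are. Hence both families of models are closed under intersection.

**DEFINITION 2** For a set $\mathcal G$ of triplets, $sem(\mathcal G)$, $gra(\mathcal G)$, $pro(\mathcal G)$ and $pos(\mathcal G)$ denote the least semi-graphoid, graphoid, probabilistic model and positive probabilistic model containing $\mathcal G$. If $c$ is one of these closures and $\mathcal I=c(\mathcal I)$, the *complexity* $\mathrm{com}_c(\mathcal I)$ is the least cardinality of a set $\mathcal G$ with $c(\mathcal G)=\mathcal I$.

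Thus $pro(\mathcal G)$ consists of the triplets satisfied by every vector that satisfies $\mathcal G$, and $pos(\mathcal G)\supset pro(\mathcal G)$ has the same description with positive vectors. A semi-graphoid is generated by its dominant triplets. By Lemma 4 of [13], every positive probabilistic model satisfies

$$\mathrm{com}_{pos}\le \mathrm{com}_{gra}\le\mathrm{com}_{sem},\qquad \mathrm{com}_{pos}\le \mathrm{com}_{pro}\le\mathrm{com}_{sem}. \tag{1}$$

**CONVENTION 1** Until the end of Section 3, $\mathcal G$ consists of triplets $\langle A_i,B_i|C_i\rangle$, $i=1,\dots,k$, where $k\geq 1$. We put $O_i=N\setminus A_iB_iC_i$. The letter $c$ stands for $pro$ or $pos$. A vector is *admissible* if it satisfies $\mathcal G$ and, in case $c=pos$, is positive.

### 2.2 Two auxiliary lemmas

We say that $\langle A,B|C\rangle$ *splits* a set $S$ if $S\subset ABC$ and $S$ meets both $A$ and $B$. The following construction is standard (compare [3]). For $\mathrm{card}\,S\ge2$, the *parity vector* on $S$ is constant outside $S$ and takes each value $\omega\in\{0,1\}^S$ with probability proportional to $2+(-1)^{\sum_y\omega_y}$.

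**LEMMA 1** The parity vector on $S$ violates exactly the triplets that split $S$. Consequently, every set split by a member of $pos(\mathcal G)$ is split by a member of $\mathcal G$.

*Proof:* The components indexed by a proper subset of $S$ are mutually independent. Hence $\langle A,B|C\rangle$ is satisfied if $S\not\subset ABC$. It is trivially satisfied if $S$ misses $A$ or $B$. In the remaining case, the parities of $\xi_{A\cap S}$ and $\xi_{B\cap S}$ are dependent given any value of $\xi_C$. The second assertion follows because the vector is positive. □

The next proof starts with the familiar rank-one argument behind weak transitivity for a binary variable (see [8] for that property).

**LEMMA 2** Let $\langle X,Y|Z\rangle$ be a triplet and $x\notin XYZ$. Suppose that

$$\xi_X\perp\!\!\!\perp\xi_Y\,|\,(\xi_Z,\varphi(\xi_x))$$

for every admissible $\xi$ and every function $\varphi$. Then $c(\mathcal G)$ contains $\langle Xx,Y|Z\rangle$ or $\langle X,Yx|Z\rangle$.

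*Proof:* Fix an admissible $\xi$ and a value $z$ of $\xi_Z$ of positive probability. For each value $a$ of $\xi_x$, consider the matrix

$$M_a=P(\xi_X=\cdot\,,\ \xi_Y=\cdot\,,\ \xi_x=a\mid \xi_Z=z).$$

Taking indicator functions for $\varphi$, we see that all matrices $M_a$ and $M_a+M_b$ have rank at most one. Write each non-zero $M_a$ as $u_av_a^{\top}$. For any two of them, $u_a$ is parallel to $u_b$ or $v_a$ is parallel to $v_b$.

Suppose that some $u_a,u_b$ are not parallel. Then $v_a,v_b$ are parallel. Any further $u_e$ fails to be parallel to one of $u_a,u_b$, so $v_e$ is parallel to $v_a$ too. Thus all the $u_a$ are parallel or all the $v_a$ are parallel. This means that, given $\xi_Z=z$, we have $\xi_X\perp\!\!\!\perp\xi_{Yx}$ or $\xi_{Xx}\perp\!\!\!\perp\xi_Y$.

If the conclusion were false, the first alternative would fail for some admissible vector at a value $z^1$, and the second for some admissible vector at a value $z^2$. Their product is admissible, and both alternatives would fail for it at $(z^1,z^2)$. □

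## 3 DOMINANT TRIPLETS OF A PROBABILISTIC CLOSURE

We first show that a set of variables which is not described by a decision tree contains a certain configuration, called a carrier. We then use carriers to enlarge triplets, which is impossible if the triplet is dominant.

### 3.1 Trees and carriers

In this subsection $E=(E_1,\dots,E_k)$ is one of the sequences $C=(C_1,\dots,C_k)$ and $O=(O_1,\dots,O_k)$. Recursive splitting of the kind used below also occurs in the membership algorithm for marginal statements in [3].

**DEFINITION 3** A *$k$-tree* is a rooted tree in which each inner node has two ordered children and a label from $\{1,\dots,k\}$, and no label occurs twice on a branch. Assign sets to the nodes as follows. The root receives $N$. If a node with label $i$ receives $M$, its children receive $M\setminus B_iE_i$ and $M\setminus A_iE_i$. The union of the sets at the leaves is the *$E$-remainder* of the tree.

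**LEMMA 3** The number $\tau_k$ of $k$-trees is at most $6^{2^{k-1}}$.

*Proof:* We have $\tau_1=2$ and $\tau_k=1+k\tau_{k-1}^2$. For $k\ge2$ this gives $\tau_{k-1}^2\ge k^2\ge k+2$, and therefore

$$(k+2)\tau_k=(k+2)+k(k+2)\tau_{k-1}^2\le\big((k+1)\tau_{k-1}\big)^2 .$$

By induction, $(k+2)\tau_k\le 6^{2^{k-1}}$. □

**DEFINITION 4** A possibly empty set $S\subset N\setminus x$ is an *$E$-carrier* of the variable $x$ if, for each $i$, one of the following holds:

(a) $S$ meets $E_i$;

(b) $Sx$ is disjoint from $A_iE_i$ or is disjoint from $B_iE_i$.

**LEMMA 4** Let $R\subset N$. If no variable outside $R$ has an $E$-carrier contained in $R$, then $R$ is the $E$-remainder of a $k$-tree.

*Proof:* Start with the root alone. Whenever a leaf has a set $M$ with $M\cap R\cap E_i=\emptyset$ for some $i$ not yet used on its branch, label it by $i$ and attach two children. Each element of $M\cap R$ passes to at least one child. Hence the process ends with a $k$-tree whose remainder contains $R$.

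Let $M$ be the set at a leaf of this tree. If $i$ occurs on the branch, then $M$ is disjoint from $A_iE_i$ or from $B_iE_i$. If it does not, then $M\cap R$ meets $E_i$. So $M\cap R$ would be an $E$-carrier of any $x\in M\setminus R$. It follows that $M\subset R$. □

### 3.2 Moving a variable

The next two proofs use the one-time pad [9] and additive sharing of a secret, respectively.

**LEMMA 5** Let $\langle X,Y|Z\rangle$ be dominant in $c(\mathcal G)$ and let $x\in Z$.

(i) If $c=pro$, then $x$ has no $C$-carrier contained in $N\setminus Z$.

(ii) If $c=pos$, then $x$ has no $C$-carrier of the form $\{y\}$ with $y\in XY$.

*Proof:* Suppose that $S$ is such a carrier. Take an admissible $\xi$ and a function $\varphi$, constant in case (ii). Identify the state space of $\xi_x$ with a cyclic group, and let $\rho$ be uniform on that group and independent of $\xi$. Then $\rho'=\xi_x+\rho$ is also independent of $\xi$. Put

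$$\xi'_x=(\rho',\varphi(\xi_x)),\qquad \xi'_y=(\xi_y,\rho)\ \text{ for } y\in S,\qquad \xi'_y=\xi_y\ \text{ for } y\notin Sx .$$

We check that $\xi'$ satisfies $\langle A_i,B_i|C_i\rangle$.

- Suppose that $S$ meets $C_i$. For a fixed value of $\rho$, every $\xi'_y$ is an injective function of $\xi_y$, so the triplet is satisfied conditionally on $\rho$. This suffices, since $\rho$ is a function of $\xi'_{C_i}$.
- Otherwise $Sx$ is disjoint from, say, $B_iC_i$. Then $\xi'_{B_iC_i}=\xi_{B_iC_i}$, and $\xi'_{A_i}$ is a function of $(\xi_{A_i},\rho)$. The triplet is again satisfied.

In case (ii), the map $(\xi,\rho)\mapsto\xi'$ is a bijection onto the product of the new state spaces, so $\xi'$ is positive. In both cases, therefore, $\xi'$ is admissible and satisfies $\langle X,Y|Z\rangle$. As $S\cap Z=\emptyset$, this reads

$$\xi'_X\perp\!\!\!\perp\xi'_Y\,|\,(\xi_{Z\setminus x},\varphi(\xi_x),\rho'). \tag{2}$$

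(i) In (2), replace $\xi'_X,\xi'_Y$ by their functions $\xi_X,\xi_Y$. Then drop $\rho'$, which is independent of $\xi$. By Lemma 2, $pro(\mathcal G)$ contains $\langle Xx,Y|Z\setminus x\rangle$ or $\langle X,Yx|Z\setminus x\rangle$. Both strictly dominate $\langle X,Y|Z\rangle$, a contradiction.

(ii) We may assume that $y\in X$. Then $\xi_{Xx}$ is a function of $(\xi'_X,\rho')$, so (2) gives $\xi_{Xx}\perp\!\!\!\perp\xi_Y\,|\,(\xi_{Z\setminus x},\rho')$. Dropping $\rho'$, we obtain $\langle Xx,Y|Z\setminus x\rangle\in pos(\mathcal G)$, the same contradiction. □

**LEMMA 6** Let $\langle X,Y|Z\rangle$ be dominant in $c(\mathcal G)$ and let $x\notin XYZ$. Then $x$ has no $O$-carrier contained in $XYZ$.

*Proof:* Suppose that $S$ is such a carrier. Take an admissible $\xi$ and a function $\varphi$, whose values we regard as elements of a finite cyclic group. Let $\rho_y$, $y\in S$, be uniform on this group, and let $\varepsilon$ take each value in it with positive probability. Take $\xi$, $\varepsilon$ and the $\rho_y$ mutually independent. Put

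$$\psi=\varphi(\xi_x)+\varepsilon,\qquad \eta=\psi+\sum_{y\in S}\rho_y .$$

Define $\xi'_y=(\xi_y,\rho_y)$ for $y\in S$ and $\xi'_y=\xi_y$ otherwise. Clearly $\xi'$ is admissible.

We claim that it remains admissible after conditioning on any value of $\eta$. Positivity is preserved because of $\varepsilon$. Consider the triplet $\langle A_i,B_i|C_i\rangle$.

- If $S$ contains some $y\in O_i$, the summand $\rho_y$ makes $\eta$ independent of $\xi'_{A_iB_iC_i}$. The conditioning does not affect the triplet.
- Otherwise $Sx$ is contained in, say, $A_iC_i$. Then $(\rho_S,\eta)$ is a function of $\xi_{A_iC_i}$ and of randomness independent of $\xi$. Hence $(\xi_{A_i},\rho_S,\eta)\perp\!\!\!\perp\xi_{B_i}\,|\,\xi_{C_i}$. Weak union gives $\xi'_{A_i}\perp\!\!\!\perp\xi'_{B_i}\,|\,(\xi'_{C_i},\eta)$.

This proves the claim, and so $\xi'_X\perp\!\!\!\perp\xi'_Y\,|\,(\xi'_Z,\eta)$. Since $S\subset XYZ$, weak union yields

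$$\xi_X\perp\!\!\!\perp\xi_Y\,|\,(\xi_Z,\rho_S,\eta).$$

The pairs $(\rho_S,\eta)$ and $(\rho_S,\psi)$ determine each other, and $\rho_S$ is independent of $(\xi,\psi)$. Therefore $\xi_X\perp\!\!\!\perp\xi_Y\,|\,(\xi_Z,\psi)$.

Now let $P(\varepsilon=0)$ tend to 1. Conditional independence is expressed by polynomial equations, so in the limit $\psi$ is replaced by $\varphi(\xi_x)$. Lemma 2 then gives a member of $c(\mathcal G)$ strictly dominating $\langle X,Y|Z\rangle$, a contradiction. □

**THEOREM 1** Let $\mathcal G$ be a set of $k\ge1$ triplets over a finite set $N$.

(i) If $\langle X,Y|Z\rangle$ is dominant in $pro(\mathcal G)$ or in $pos(\mathcal G)$, then $XYZ$ is the $O$-remainder of a $k$-tree.

(ii) If it is dominant in $pro(\mathcal G)$, then $N\setminus Z$ is the $C$-remainder of a $k$-tree.

(iii) The model $pro(\mathcal G)$ has at most $12^{2^k}$ dominant triplets.

*Proof:* Part (i) follows from Lemmas 4 and 6, and part (ii) from Lemmas 4 and 5(i). They leave at most $\tau_k^2\le 6^{2^k}$ possibilities for the pair $(XY,Z)$.

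Choose one of $A_i,B_i$ for each $i$ and delete the chosen sets from $N$. The $2^k$ sets obtained in this way cover $N$. No member of $\mathcal G$ splits a pair of variables lying in one of them, so by Lemma 1 none of them meets both $X$ and $Y$. Hence $X$ is determined by $XY$ and the list of those sets that meet $X$. There are at most $2^{2^k}$ such lists, and (iii) follows. □

### 3.3 Upper bounds on complexity

**THEOREM 2** Let $k\ge 1$ and let $N$ be any finite set.

(i) If $\mathcal I$ is a probabilistic model over $N$ with $\mathrm{com}_{pro}(\mathcal I)\le k$, then $\mathrm{com}_{sem}(\mathcal I)\le 12^{2^k}$.

(ii) If $\mathcal I$ is a positive probabilistic model over $N$ with $\mathrm{com}_{pos}(\mathcal I)\le k$, then $\mathrm{com}_{gra}(\mathcal I)\le 12^{2^k}$ and $\mathrm{com}_{sem}(\mathcal I)\le 2^{3^{k+1}}$.

*Proof:* A model of complexity 0 is empty by Lemma 1, so we may assume that the complexity is exactly $k$. Part (i) follows from Theorem 1(iii).

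For (ii), let $\mathcal I=pos(\mathcal G)$. Call two variables equivalent if they belong to the same sets $B_i$ and to the same sets $C_i$. There are at most $3^k$ classes. Let $\langle X,Y|Z\rangle$ be dominant, and let $x,y\in XYZ$ be distinct and equivalent. Lemma 1 excludes the case $x\in X$, $y\in Y$. Since $\{y\}$ is a $C$-carrier of $x$, Lemma 5(ii) excludes the case $x\in Z$, $y\in XY$. Thus each class meets at most one of $X,Y,Z$. By Theorem 1(i), the number of dominant triplets is at most $\tau_k\,3^{3^k}\le 2^{3^{k+1}}$. This bounds $\mathrm{com}_{sem}(\mathcal I)$.

To bound $\mathrm{com}_{gra}(\mathcal I)$, write $[A,B]_T$ for $\langle A,B|T\setminus AB\rangle$ when $AB\subset T$. Weak union and intersection give the rule

$$[A,B]_T,\ [A,B']_T\ \to\ [A,B\cup B']_T. \tag{3}$$

For each support $T$ of a dominant triplet and each class $K$, consider the dominant triplets $[X,Y]_T$ in which $X$ meets $K$, and hence contains $K\cap T$. If there are any, let $L$ be the union of their sets $Y$, and put $[K\cap T,L]_T$ into a set $\mathcal B$. By symmetry, weak union and (3), we have $\mathcal B\subset\mathcal I$.

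Conversely, let $[X,Y]_T$ be dominant. Then $X$ is a union of non-empty sets $K\cap T$, and for each of them $[K\cap T,Y]_T\in gra(\mathcal B)$ by weak union. Symmetry and (3) give $[X,Y]_T\in gra(\mathcal B)$. Therefore $gra(\mathcal B)=\mathcal I$, and $\mathrm{card}\,\mathcal B\le 3^k\tau_k\le 12^{2^k}$. □

## 4 MODELS WITH A LARGE GAP

**CONVENTION 2** Let $W$ be the union of disjoint non-empty *blocks* $W_p$, indexed by $p\in\{0,1\}^m$. For $D$ disjoint from $W$, let $\mathcal M(D)$ consist of the $m$ triplets

$$\Big\langle \bigcup_{p_j=0}W_p,\ \bigcup_{p_j=1}W_p\ \Big|\ D\Big\rangle,\qquad j=1,\dots,m.$$

A vector satisfies $\mathcal M(D)$ if and only if the blocks are mutually independent given $\xi_D$. Indeed, by induction the first $j$ triplets make the $2^j$ groups determined by $p_1,\dots,p_j$ mutually independent, and the next triplet divides each group into two independent halves.

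### 4.1 Sharpness of the bounds

The construction forces the cyclic inference rule of [11] to be applied in $2^{2^m}$ instances, none of which helps with the others under the graphoid rules.

**DEFINITION 5** Let $m\ge0$ and $W_p=\{u_p,v_p\}$. Let $U$ be the set of all $u_p$ and $V$ the set of all $v_p$. Add a variable $h$ and a set $F=\{a_1,a_2,a_3\}$ of three more variables, with indices read modulo 3. The set $\mathcal G_m$ consists of $\mathcal M(ha_1a_2)$ and

$$\langle Uh,a_1|a_2\rangle,\quad \langle Vh,a_1|a_2\rangle,\quad \langle W,a_2|a_3\rangle,\quad \langle W,a_3|a_1\rangle .$$

A *transversal* is a set $Q\subset W$ with exactly one variable in each block. A pair $(Y,L)$ of disjoint subsets of $F$ is *free* if $Y\ne\emptyset$, $\mathrm{card}\,YL\le2$, and the pair is not of the form $(a_j,a_{j+1})$. For a transversal $Q$, let $\mathcal E_Q$ consist of the triplets

$$\langle X,Y|(Q\setminus X)L\rangle,\qquad \emptyset\ne X\subset Q,\quad (Y,L)\text{ free}, \tag{4}$$

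and their symmetric images.

**LEMMA 7** For every transversal $Q$, the set $\mathcal E_Q$ meets $pro(\mathcal G_m)$.

*Proof:* Let $\xi$ satisfy $\mathcal G_m$. It then satisfies $\langle w,a_1|ha_2\rangle$ for each $w\in W$. The conditional distribution of $\xi_Q$ given $\xi_{ha_1a_2}$ is the product of the conditional distributions of its components, and none of these depends on $\xi_{a_1}$. So $\xi$ satisfies $\langle Q,a_1|ha_2\rangle$. Together with $\langle h,a_1|a_2\rangle$, this gives $\langle Q,a_1|a_2\rangle$.

Thus $\xi$ satisfies $\langle Q,a_j|a_{j+1}\rangle$ for all three $j$. In terms of conditional entropy,

$$H(Q|a_{j+1})=H(Q|a_ja_{j+1})\le H(Q|a_j).$$

Going round the cycle shows that all these inequalities are equalities. Hence $\xi$ satisfies $\langle Q,a_2|a_1\rangle$, which lies in $\mathcal E_Q$. □

**LEMMA 8** Let $j\in\{1,2,3\}$ and let $(Y,L)$ be free. There is a positive vector $(\sigma,\xi_F)$ with $\sigma$ binary such that $\sigma\perp\!\!\!\perp\xi_{a_i}\,|\,\xi_{a_{i+1}}$ for both $i\neq j$, while $\sigma\perp\!\!\!\perp\xi_Y\,|\,\xi_L$ fails.

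*Proof:* By rotation we may take $j=1$. For $(Y,L)=(a_2,a_1)$, use the parity vector on $\{\sigma,a_1,a_2\}$.

For the other free pairs, use the Markov chain $\sigma,\xi_{a_1},\xi_{a_3},\xi_{a_2}$ which starts with a fair coin and flips it with probability $1/4$ at each step. The two required independences hold. The joint probability matrix of $\sigma$ and any $\xi_{a_i}$ is non-singular, which settles the pairs with $L=\emptyset$. Conditioning on a later member of the chain multiplies this matrix by a positive diagonal matrix. This settles the remaining pairs $(a_1,a_3)$ and $(a_3,a_2)$. □

**LEMMA 9** For every transversal $Q$, the set $pos(\mathcal G_m)\setminus\mathcal E_Q$ is a graphoid.

*Proof:* Consider a graphoid rule with premises in $pos(\mathcal G_m)$ and conclusion in $\mathcal E_Q$. We must show that some premise lies in $\mathcal E_Q$. For symmetry this is clear.

For decomposition and weak union, it suffices to show that any $s=\langle A,B|C\rangle\in pos(\mathcal G_m)$ dominating a triplet (4) belongs to $\mathcal E_Q$. We have $X\subset A$, $Y\subset B$ and $C\subset(Q\setminus X)L\subset ABC$. Fix $q\in X$. In the vectors below, all unmentioned components are constant.

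1. *$F\not\subset ABC$ and $A\cap F=\emptyset$.* Otherwise $s$ splits $qF$ or a two-element subset of $F$. No member of $\mathcal G_m$ does so, contrary to Lemma 1.

2. *$B\subset F$.* Otherwise $B$ contains some $w\in Wh$. Let $\xi_h$ be a fair coin. Obtain $\xi_q$, and also $\xi_w$ if $w\ne h$, by flipping $\xi_h$ independently with probability $1/4$. This positive vector satisfies $\mathcal G_m$. It violates $s$, because $\xi_C$ is constant and $\xi_q,\xi_w$ are dependent.

3. *$h\notin A$.* Otherwise $s$ dominates $\langle h,Y|QL\rangle$. Apply Lemma 8 with $j=2$ and put $\xi_h=\sigma$. This positive vector satisfies $\mathcal G_m$ and violates $\langle h,Y|QL\rangle$.

4. *$A\cap W\subset Q$.* Otherwise $s$ dominates $\langle w,Y|QL\rangle$ for some $w\in W\setminus Q$. Let $w'\in Q$ be the other variable in the block of $w$. Apply Lemma 8 with $j=1$, let $\xi_{w'}$ be an independent fair coin, and put $\xi_w=\sigma+\xi_{w'}$ modulo 2. This vector is positive. Only one block is non-constant, and each of $\xi_U,\xi_V$ is independent of $\xi_F$. With Lemma 8, this shows that it satisfies $\mathcal G_m$. It violates $\langle w,Y|QL\rangle$, because $\xi_w$ and $\sigma$ determine each other given $\xi_{w'}$.

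Consequently $A\subset Q$, $B\subset F$ and $s=\langle A,B|(Q\setminus A)L'\rangle$, where $L'\subset L$ and $\mathrm{card}\,BL'\le2$. If $(B,L')$ were of the form $(a_j,a_{j+1})$, it would equal $(Y,L)$, which is free. Hence $(B,L')$ is free and $s\in\mathcal E_Q$.

Finally, let $\langle A,BC|D\rangle\in\mathcal E_Q$ be the conclusion of contraction or intersection, with $B,C\ne\emptyset$. If $BC\subset Q$, the premise $\langle A,B|CD\rangle$ lies in $\mathcal E_Q$. Otherwise $B$ and $C$ are singletons in $F$ and $D=Q\setminus A$. For contraction, the premise $\langle A,C|D\rangle$ then lies in $\mathcal E_Q$. For intersection, one of the two premises does, since one of the pairs $(B,C)$ and $(C,B)$ is free. □

**THEOREM 3** For every $k\ge4$ there are a probabilistic model $\mathcal I$ and a positive probabilistic model $\mathcal J$ such that

$$\mathrm{com}_{pro}(\mathcal I)\le k,\quad \mathrm{com}_{sem}(\mathcal I)\ge 2^{2^{k-4}},\qquad \mathrm{com}_{pos}(\mathcal J)\le k,\quad \mathrm{com}_{gra}(\mathcal J)\ge 2^{2^{k-4}}.$$

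*Proof:* Put $m=k-4$, so that $\mathcal G_m$ has $k$ members. Let $\mathcal I=pro(\mathcal G_m)$ and $\mathcal J=pos(\mathcal G_m)$. Suppose that $sem(\mathcal B)=\mathcal I$ or $gra(\mathcal B)=\mathcal J$. In both cases $\mathcal B\subset\mathcal J$ and $\mathcal I\subset gra(\mathcal B)$. If $\mathcal B$ missed some $\mathcal E_Q$, then by Lemma 9 so would $gra(\mathcal B)$, contrary to Lemma 7. Hence $\mathcal B$ meets each of the $2^{2^m}$ pairwise disjoint sets $\mathcal E_Q$. □

### 4.2 Graphoid against probabilistic complexity

We need two facts about an undirected graph with vertex set $N$. First, the triplets $\langle A,B|C\rangle$ in which $C$ separates $A$ from $B$ form a positive probabilistic model [5]. Second, this model is the graphoid closure of the triplets $\langle x,y|N\setminus xy\rangle$ with $x,y$ non-adjacent (Pearl and Paz, see [8]).

**THEOREM 4** For every $m\ge1$ there are positive probabilistic models $\mathcal I$ and $\mathcal J$ such that

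$$\mathrm{com}_{pro}(\mathcal I)\le 2m+2,\quad \mathrm{com}_{gra}(\mathcal I)\ge 2^{2^m},\qquad \mathrm{com}_{gra}(\mathcal J)\le m+2,\quad \mathrm{com}_{pro}(\mathcal J)\ge 2^{2^m}.$$

*Proof:* For $\mathcal I$, let the blocks be singletons and $N=abW$. Let $\mathcal I$ consist of the triplets $\langle A,B|C\rangle$ with $AB\subset W$ or $AB=ab$. These are the triplets that split no pair $aw$ or $bw$ with $w\in W$. So $\mathcal I$ is the model of a product of parity vectors, which is positive.

We claim that $\mathcal I$ is the probabilistic closure of $\mathcal M(a)$, $\mathcal M(b)$, $\langle a,b|\emptyset\rangle$ and $\langle a,b|W\rangle$. For a partition of $W$ into $S$ and $S'$, expansion into entropies verifies the following identity for mutual information, which underlies the rule of [10]:

$$I(a;b|W)+I(S;S'|a)+I(S;S'|b)+I(a;b)=I(S;S'|ab)+I(a;b|S)+I(a;b|S')+I(S;S').$$

Our $2m+2$ triplets make the left side vanish, and hence every term on the right. Thus they imply all $\langle a,b|S\rangle$ and all $\langle S,S'|D\rangle$ with $D\subset ab$. Up to symmetry, these dominate every member of $\mathcal I$, which proves the claim.

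On the other hand, the only graphoid rule that yields $\langle a,b|S\rangle$ or $\langle b,a|S\rangle$ from other members of $\mathcal I$ is symmetry. A graphoid generator must therefore contain one of these two triplets for each of the $2^{2^m}$ sets $S\subset W$.

For $\mathcal J$, take blocks $W_p=\{u_p,v_p\}$ and the model of the graph formed by the paths $a-u_p-v_p-b$. The members of $\mathcal M(ab)$ and the triplets $\langle a,Vb|U\rangle$ and $\langle aU,b|V\rangle$ lie in $\mathcal J$ and have support $N$. Every non-adjacent pair is split by one of them. Hence $\mathrm{com}_{gra}(\mathcal J)\le m+2$.

Given a transversal $Q$, let the variables in $Q$ be constant and let all the others equal one fair coin. This vector violates $\langle a,b|Q\rangle\in\mathcal J$. It therefore violates some member $\langle A,B|C\rangle$ of any probabilistic generator of $\mathcal J$. Necessarily $C\subset Q$, since otherwise $\xi_C$ determines the coin. Deleting a proper subset of $Q$ leaves the graph connected, so $C=Q$. The generator thus has a different member for each transversal. □

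## 5 CONCLUSIONS

By Theorem 2, every probabilistic model with $\mathrm{com}_{sem}\ge2$ satisfies

$$\log_2\log_2\mathrm{com}_{sem}-2\ \le\ \mathrm{com}_{pro}\ \le\ \mathrm{com}_{sem}.$$

By Theorem 3, the left inequality is tight to within an additive constant 6 for models of arbitrarily large complexity. The same holds for $\mathrm{com}_{gra}$ and $\mathrm{com}_{pos}$ on positive probabilistic models.

### 5.1 The other pairs of complexities

All four complexities of a positive probabilistic model lie between $k=\mathrm{com}_{pos}$ and $2^{3^{k+1}}$. Theorem 4 and (1) show that, whenever (1) allows one complexity to exceed another, it can do so doubly exponentially. We have determined the order of the logarithm of the largest gap only for the two pairs in Theorem 3.

### 5.2 Decomposable models

It was conjectured in [13, Section 4.3] that the four complexities agree on models of chordal graphs. The argument used for $\mathcal J$ in Theorem 4 refutes this for the path $1-2-3-4-5$. The triplets $\langle 12,45|3\rangle$ and $\langle 3,15|24\rangle$ belong to its model and together split all non-adjacent pairs, so $\mathrm{com}_{gra}\le2$. Taking $Q=\{2\},\{3\},\{4\}$ in turn shows that a probabilistic generator contains a triplet with each of these conditioning sets. Hence $\mathrm{com}_{pro}\ge3$.
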